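# Approximate whitening of bounded ergodic signals by nonlinear convolutive cascades of fixed depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear convolutive independent component analysis (ICA) uses cascades of linear filters and memoryless nonlinearities, trained to minimize the mutual information of the outputs across channels and time. This paper shows that a cascade of fixed depth can make this cost arbitrarily small without any mixing model. For every bounded stationary ergodic signal with finite differential entropy rate, and for any number of channels including one, six smooth increasing nonlinear stages suffice. The cascade is causal, has a causal inverse and uses no additional channels. Its linear part consists of one single-pole recursion and its inverse, however long the memory of the signal.

Three limits are proved for cascades with minimum phase filters. One nonlinear stage does not suffice. FIR filters can replace the recursion, but in smooth cascades their total length cannot be bounded in advance. With continuous nonlinearities, exact whitening of certain Markov signals of order $L$ requires at least $L$ stages.

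*Keywords:* Mutual information rate; Blind source separation; Nonlinear ICA; Wiener–Hammerstein cascades; Feedforward and recurrent networks; Universal approximation

## 1. Introduction

Independence of the outputs identifies a linear mixture of non-Gaussian sources [2]. It does not identify a general nonlinear mixture, because any random vector with a density can be transformed into one with independent components [3]. Nonlinear blind source separation has therefore turned to structured models. These include post nonlinear (PNL) mixtures [4], their convolutive version [5] and Wiener systems [6].

Vigliano, Parisi and Uncini [1] added a convolutive channel after a PNL mixture. They demixed it with filters and adaptive spline nonlinearities, using mutual information as the cost, and compared feedforward and recurrent filters. Their motive was to come closer to a general nonlinear system with memory. This raises the question of what happens when the cascade is extended further. Can a fixed number of stages produce nearly independent outputs from an arbitrary signal, or does a small cost still say something about how the signal was generated?

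With unrestricted processing, the classical answer is to apply the conditional distribution function of each sample given its past [7]. This is an arbitrary function of infinitely many variables. A cascade contains only functions of one variable, and every stage must overwrite the signal that it reads.

The usual approximation theorems avoid this constraint by growing the network. They use parallel cascades [8,9], a filter bank or reservoir followed by a multivariate nonlinearity [10,11], or narrow recurrent networks with extra channels and unbounded depth [12].

For random vectors, the closest results concern Gaussianization, which alternates matrices with componentwise nonlinearities. It converges weakly as the depth grows [13,14]. Three affine coupling layers, which contain multivariate functions, are universal in Wasserstein distance [15]. Universality in total variation is studied for continuous-time flows in [16]. Applying such results to blocks of samples gives a time-varying processor whose dimension grows with the memory of the signal, rather than a cascade of time-invariant filters.

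This paper proves that six stages suffice for every bounded ergodic signal with finite entropy rate. To our knowledge, no such theorem was known for time-invariant invertible series cascades of bounded depth. The construction makes the signal generate its own clock. Rare large samples are amplified, and the decaying response of a recursive filter tells each later nonlinearity how much time has elapsed.

Two ingredients come from earlier work. Cutting a signal into frames at rare events is the marker method of ergodic theory [17]. Storing a symbol and a small real remainder in one number is used in [15,18].

## 2. Nonlinear convolutive cascade model

This section defines the demixing networks and their cost, and states the main results.

### 2.1. Model description

Let $\mathbf x[n]$, $n\in\mathbb Z$, be a bounded stationary signal with $N\ge1$ channels.

A *minimum phase filter* is a causal, absolutely summable $N\times N$ matrix filter whose inverse is also causal and absolutely summable. A *stage* $\mathbf G$ applies an increasing homeomorphism of $\mathbb R$ to each channel. It is *smooth* if these functions are $C^\infty$ with positive derivative. A *cascade of depth $d$* is

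$$\mathbf y=\mathbf W_d*\mathbf G_d\big(\cdots\mathbf W_1*\mathbf G_1(\mathbf W_0*\mathbf x)\big),\tag{1}$$

where all the filters are minimum phase. Up to the phase condition and the signs of the nonlinearities, the demixer of [1] has this form with $d=1$. A cascade and its inverse are both causal, so the pasts of $\mathbf x$ and $\mathbf y$ carry the same information.

The cost is the mutual information rate

$$\mathcal I(\mathbf y)=E\,\mathrm{KL}\Big(\mathrm{law}(\mathbf y[0]\mid\text{past})\,\Big\|\,\prod_{i=1}^N\mathrm{law}(y_i[0])\Big).\tag{2}$$

It is the limit, per time step, of the divergence between the law of a long record and the product of its scalar marginals. It vanishes exactly when all the variables $y_i[n]$ are independent. Such a signal is called *white*.

Write $h(\mathbf x)=h(\mathbf x[0]\mid\text{past})$ for the differential entropy rate. It is the decreasing limit of the conditional entropies given finitely many past samples [19]. For a smooth cascade, a change of variables given the past yields

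$$h(\mathbf y)=h(\mathbf x)+E\log\Big|\det\frac{\partial\mathbf y[0]}{\partial\mathbf x[0]}\Big|.\tag{3}$$

The determinant is the product of the numbers $\det\mathbf W_r[0]$ and the derivatives of all the nonlinearities. This is the Jacobian used in [1].

If $h(\mathbf x)$ is finite, then every positive continuous density $q$ on $\mathbb R$ gives the bound

$$\mathcal I(\mathbf y)=\sum_i h(y_i[0])-h(\mathbf y)\ \le\ \mathcal D_q(\mathbf y):=-\sum_iE\log q(y_i[0])-h(\mathbf y).\tag{4}$$

Here $\mathcal D_q$ is the relative entropy rate with respect to white noise with marginal density $q$.

Only one filter will be needed. For $0<a<1/2$, define $\mathbf v=\mathbf R*\mathbf u$ by

$$v_1[n]=u_1[n]+a\,v_N[n-1],\qquad v_i[n]=u_i[n]+a\,v_{i-1}[n]\quad(2\le i\le N).\tag{5}$$

This filter has one state variable, and its inverse is FIR. For $N=1$ it is $1/(1-az^{-1})$.

### 2.2. Existence of nearly independent outputs

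**Proposition 1.** *Assume that:*

- *(a) $\mathbf x$ is stationary and ergodic, with values in $[0,1]^N$, $N\ge1$;*
- *(b) $h(\mathbf x)>-\infty$.*

*For every $\varepsilon>0$ and every sufficiently small $a>0$, there is a smooth cascade of depth six with*

$$\mathbf W_0=\mathbf I,\qquad(\mathbf W_1,\dots,\mathbf W_6)=(\mathbf R,\mathbf R,\mathbf R^{-1},\mathbf R,\mathbf R^{-1},\mathbf R^{-1})\tag{6}$$

*such that $\mathcal I(\mathbf y)<\varepsilon$. After a seventh smooth stage, the relative entropy rate with respect to standard white Gaussian noise is less than $\varepsilon$.*

**Proof.** See Appendix A.

No mixing model, Markov property or smoothness of the densities is assumed. The unit cube is only a normalization.

The same architecture also approximates systems. A single-channel cascade with positive leading filter coefficients is increasing in its present input. The next result shows that this is the only restriction on what it can approximate in probability.

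**Proposition 2.** *Let $N=1$ and assume (a) and (b). Let $\Theta(x[0],x[-1],\dots)$ be a real Borel function that is nondecreasing in $x[0]$. For every $\varepsilon>0$ there is a smooth cascade of the form (6) such that*

$$P\big(|y[0]-\Theta|>\varepsilon\big)<\varepsilon .$$

**Proof.** See Appendix B.

## 3. Demixing architectures

### 3.1. Recurrent networks

The six stages work as follows in the single-channel case.

The first stage adds a very large constant to the rare samples above a threshold. After filtering by $\mathbf R$, each such spike leaves a geometrically decaying trace. The trace sends the following samples to different parts of the domain of the next nonlinearity. A fixed function can thus act differently at each position of the frame that follows a spike.

The second stage scales the sample at position $p$ by $a^p$. In these units, $\mathbf R$ acts almost as a running sum that restarts with each frame, and $\mathbf R^{-1}$ acts almost as a difference. A running sum of suitably coded samples displays the quantized history of the frame in one number.

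The third, fourth and fifth stages use this history to apply a conditional distribution function. The sixth stage undoes the scaling, and the last filter removes the trace.

### 3.2. Feedforward networks

In the experiments of [1], recurrent filters matched the performance of FIR filters with fewer parameters. For deep cascades this advantage is unbounded.

**Proposition 3.** *Assume (a) and (b).*

*(i) The conclusions of Proposition 1 also hold with minimum phase FIR filters in place of (6).*

*(ii) If a smooth cascade has FIR filters whose degrees sum to $D$, then*

$$\mathcal I(\mathbf y)\ge h(\mathbf x[0]\mid\mathbf x[-1],\dots,\mathbf x[-D])-h(\mathbf x).$$

**Proof.** See Appendix B.

For a signal that is not Markov of any finite order, the bound in (ii) is positive for every $D$. The FIR lengths must then diverge as the cost tends to zero, whereas (6) always has order one.

### 3.3. Spline nonlinearities

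All signals in a fixed smooth cascade are bounded. By (3) and (4), $\mathcal D_q$ is therefore continuous under $C^1$ approximation of the nonlinearities on compact intervals. Proposition 1 consequently holds for any family of splines that is dense in this sense, such as cubic splines with sufficiently many control points.

## 4. Examples

Two examples show what cannot be improved in Proposition 1. Both satisfy (a) and (b), up to normalization of the range.

**Example 1.** Let $\mathbf x$ be the stationary second-order Markov signal on $[-1,1]^N$ whose transition density, relative to the uniform law, is

$$1+\frac{\sigma}{2N}\sum_{i=1}^N\Big(x_i[n]^2-\frac13\Big),\qquad\sigma=\operatorname{sign}\big(x_1[n-1]\,x_1[n-2]\big).\tag{7}$$

This density lies between $2/3$ and $4/3$, so the stationary law is unique and ergodic.

**Proposition 4.** *For this signal there is $c_N>0$ such that every cascade (1) of depth one has $\mathcal I(\mathbf y)\ge c_N$.*

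**Proof.** See Appendix C.

**Example 2.** For $L\in\{1,2,\dots,\infty\}$, consider the following transition density on $[0,1]^N$:

$$1+\sum_{l=1}^{L}\sum_{i=1}^N2^{-(Nl+i)}\,x_i[n-l]\,\cos\big(2\pi(Nl+i)\,x_1[n]\big).\tag{8}$$

It lies between $1/2$ and $3/2$ and is continuous on the compact space of pasts. Hence a stationary law with this transition density exists. Take an ergodic one, that is, an extreme point of the set of such laws.

**Proposition 5.** *For this signal, a cascade (1) with white output has depth at least $L$. If $L=\infty$, no cascade (1) has white output.*

**Proof.** See Appendix C.

For $L>6$, the infimum of the cost at depth six is thus zero and is not attained.

**Remarks.** The nearly Gaussian output of Proposition 1 can be multiplied by any orthogonal matrix without changing its divergence from white Gaussian noise. If two of its channels are nonconstant functions of different independent sources, their sum depends on both sources. A small cost therefore does not certify separation for deep cascades. It does not even show that the data are a mixture of independent sources.

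The construction needs a very large dynamic range. It is an existence result, and gives no guarantee about noise, finite precision or convergence of a learning rule.

## 5. Conclusion

Six smooth stages and a single-pole recursion reduce the mutual information rate of any bounded ergodic signal with finite entropy rate below any positive level. The depth and the filter order depend neither on the memory of the signal nor on the accuracy. Exact whitening is different: with minimum phase filters and continuous nonlinearities, the required depth can grow with the memory.

The smallest depth sufficient for approximate whitening by cascades (1) lies between two and six, and is not determined here. The lower bounds do not cover filters with noncausal inverses.

## Appendix A. Proof of Proposition 1

A *diffeomorphism* means an increasing $C^\infty$ bijection of $\mathbb R$ with positive derivative. We repeatedly use the following extension fact. Suppose that finitely many disjoint compact intervals are mapped, by smooth functions with positive derivative, onto disjoint intervals in the same order. Then one diffeomorphism extends all these functions.

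It suffices to obtain $\mathcal D_q(\mathbf y)<\varepsilon$ for a smooth positive density $q$. The first claim then follows from (4). For the second, apply the diffeomorphism that carries $q$ to the standard Gaussian density.

*Reduction to one channel.* Form the serial sequence $x'[Nn+i-1]=x_i[n]$, and shift it by an independent amount uniform on $\{0,\dots,N-1\}$. The result is stationary and ergodic. Mixing the $N$ phases changes the entropy of a record by at most $\log N$, so $h(x')=h(\mathbf x)/N$.

On the serial sequence, (5) is the scalar filter $R=1/(1-az^{-1})$. A scalar cascade of the form (6) is therefore an $N$-channel cascade of that form, with triangular Jacobian. By (3) and (4), $\mathcal D_q(\mathbf y)=N\mathcal D_q(y')$. From now on, $N=1$.

*Predictors.* A predictor consists of positive integers $L,M,B$, with $M$ dividing $B$, and increasing bijections $\theta_c$ of $[0,1]$ indexed by $c\in\{0,\dots,M-1\}^L$. Each $\theta_c$ is affine on every *input cell* $[m/M,(m+1)/M)$. It maps each input cell onto a union of *output cells* $[j/B,(j+1)/B)$.

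Cut $[0,1)$ at all the points $j/B$ and $\theta_c^{-1}(j/B)$, obtaining left-closed intervals $I_0<\dots<I_{Q-1}$. Each $I_i$ lies in one input cell. It is mapped into one output cell by each $\theta_c$ and by the identity. For $0<\gamma<1$, the *core* of $I_i$ is the concentric closed interval of length $(1-\gamma)|I_i|$.

Given $u_0,\dots,u_K\in[0,1)$, let $\vartheta_p$ be the identity when $p<L$. For $p\ge L$, let $\vartheta_p=\theta_c$, where $c$ lists the input cells of $u_{p-L},\dots,u_{p-1}$.

*Frame networks.* Let $(\Sigma z)_p=z_0+\dots+z_p$ and $\Delta=\Sigma^{-1}$. A frame network is a map

$$w=\varphi_5\,\Delta\,\varphi_4\,\Sigma\,\varphi_3\,\Delta\,\varphi_2\,\Sigma\,\varphi_1u,\tag{9}$$

where $\varphi_r$ applies a diffeomorphism $\varphi_{r,p}$ to entry $p$, for $0\le p\le K$. The entry $w_p$ depends only on $u_0,\dots,u_p$. The derivative $\partial w_p/\partial u_p$ is the product of the five derivatives at position $p$.

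We first construct a frame network, and then simulate it by a time-invariant cascade.

**Proposition A.** *Fix a predictor, $K$, $\gamma$ and $\varepsilon'>0$. There are a frame network and a compact set $\mathcal O\subset(0,1)$ such that, whenever all the $u_p$ lie in cores,*

$$w_p\in\mathcal O,\qquad|w_p-\vartheta_p(u_p)|<\varepsilon',\qquad\partial w_p/\partial u_p=\vartheta_p'(u_p).$$

**Proof.** Let $u_p\in I_{i_p}$, and let $j_p$ be the index of the output cell of $\vartheta_p(u_p)$. Two facts will be used.

First, $i_0,\dots,i_p$ determine $j_p$, and $j_p$ is nondecreasing in $i_p$. Thus $s_p=Qj_p+i_p$ is strictly increasing in $i_p$ when the earlier indices are fixed. The map from words $i$ to words $s$ therefore strictly preserves lexicographic order.

Second, $j_0,\dots,j_p$ determine the input cells of $u_0,\dots,u_p$. This follows by induction: the earlier cells determine $\vartheta_p$, and each output cell comes from just one input cell. The word $j_0,\dots,j_p$ therefore determines the affine function $\ell$ that agrees with $\vartheta_p$ on the cell of $u_p$. Its slope lies in $(0,M]$.

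Put $\Lambda=QB$ and $\langle i\rangle_p=\sum_{l\le p}\Lambda^{-l}i_l$, and define $\langle j\rangle_p$ and $\langle s\rangle_p$ in the same way. Codes of different words of length $p+1$ differ by at least $\Lambda^{-p}$ and are ordered lexicographically.

For small $\eta>0$, put $\eta_p=\eta^{K+1-p}$ and prescribe, for all indices and words,

$$\begin{aligned}
\varphi_{1,p}(r)&=\Lambda^{-p}i+\eta_pr,&&r\in\operatorname{core}I_i,\\
\varphi_{2,p}(\langle i\rangle_p+\eta_pr)&=\langle s\rangle_p+\eta_pr,&&r\in[0,1],\\
\varphi_{3,p}(\Lambda^{-p}(Qj+i)+\eta_pr)&=\Lambda^{-p}j+\eta_pr,&&r\in\operatorname{core}I_i,\\
\varphi_{4,p}(\langle j\rangle_p+\eta_pr)&=\langle j\rangle_p+\eta_p\ell(r),&&r\in[0,1],\\
\varphi_{5,p}(\Lambda^{-p}j+\eta_pr)&=r,&&r\in\mathcal O_j .
\end{aligned}\tag{10}$$

Here $\mathcal O_j$ is a compact interval inside the open output cell $j$, whose interior contains all possible values $\vartheta_p(u_p)$ in that cell. It exists because the cores are compact subsets of the interiors of the $I_i$, and only finitely many maps $\vartheta_p$ occur.

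For small $\eta$, each line of (10) maps disjoint intervals to disjoint intervals in the same order. For $\varphi_2$ this is the first fact above. For $\varphi_3$, intervals with the same $j$ remain disjoint and ordered because the cores are. For $\varphi_4$, the functions $\ell$ are bounded on $[0,1]$ independently of $\eta$. The other two lines are immediate. Extend all these maps to diffeomorphisms.

Since $\eta_{p-1}=\eta\,\eta_p$, the signals after the four linear operations in (9) are, in turn,

$$\langle i\rangle_p+\eta_p\big(u_p+O(\eta)\big),\qquad\Lambda^{-p}s_p+\eta_pu_p,$$

$$\langle j\rangle_p+\eta_p\big(u_p+O(\eta)\big),\qquad\Lambda^{-p}j_p+\eta_p\big(\vartheta_p(u_p)+O(\eta)\big).$$

The second expression is exact, because $\varphi_{2,p}$ is a translation on each prescribed interval. For small $\eta$, all the signals lie in the intervals prescribed in (10).

Hence $w_p=\vartheta_p(u_p)+O(\eta)$ belongs to $\mathcal O=\bigcup_j\mathcal O_j$. The five derivatives are $\eta_p$, $1$, $1$, $\vartheta_p'(u_p)$ and $\eta_p^{-1}$. $\square$

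*Frames.* Given a sequence $\xi[n]\in\{0,1\}$, let $k[n]$ be the least $k\ge0$ with $\xi[n-k]=1$, or $\infty$ if there is none. Define

$$p[n]=\begin{cases}k[n],&k[n]\le K,\\0,&k[n]>K,\end{cases}\qquad e[n]=\min(k[n],K).$$

A new frame starts whenever $p[n]=0$. Thus $p[n]$ is the position of $n$ in its frame, and frames have at most $K+1$ samples. Directly from the definitions,

$$e[n]=e[n-1]+1\ \text{ if }p[n]\ge1,\qquad e[n]\le e[n-1]\ \text{ if }p[n]=0.\tag{11}$$

**Proposition B.** *Fix a frame network and put $S=a^{-K-1/2}$. For every sufficiently small $a$ there are diffeomorphisms $g_2,\dots,g_6$ with the following property.*

*Take any sequences $u[n]\in[0,1]$ and $\xi[n]\in\{0,1\}$. Let $w$ be obtained by applying the frame network to $u$ separately on each frame. Let $y$ be obtained by passing $u+S\xi$ through*

$$R,\ g_2,\ R,\ g_3,\ R^{-1},\ g_4,\ R,\ g_5,\ R^{-1},\ g_6,\ R^{-1}.$$

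*Then, uniformly in $n$, $u$ and $\xi$,*

$$y[n]=w[n]+S\xi[n]+O(\sqrt a),\qquad\prod_{r=2}^6g_r'=\frac{\partial w[n]}{\partial u[n]}+O(\sqrt a).\tag{12}$$

*The derivatives $g_r'$ are evaluated at the respective inputs at time $n$.*

**Proof.** Let $\Sigma$ and $\Delta$ act separately on each frame. For bounded $z$,

$$R(a^ez)=a^e\big(\Sigma z+O(a)\big),\qquad R^{-1}(a^ez)=a^e\big(\Delta z+O(a)\big).\tag{13}$$

To see this, note that the coefficient of $z[n-l]$ in $a^{-e[n]}R(a^ez)[n]$ is $a^{l+e[n-l]-e[n]}$. By (11), it equals $1$ within the current frame, and is at most $a^t$ in the $t$-th preceding frame. The preceding frames contribute at most $(K+1)a\|z\|_\infty/(1-a)$. The formula for $R^{-1}=1-az^{-1}$ follows from the case $l=1$.

Define the clock signals

$$\kappa[n]=S\sum_{l=0}^Ka^l\xi[n-l],\qquad\hat\kappa[n]=S\sum_{l=0}^{K+e[n]}\big(\min(l,K)+1\big)a^l\xi[n-l].$$

Summing the omitted tails gives

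$$R(S\xi)=\kappa+O(\sqrt a),\qquad R\kappa=\hat\kappa+a^eO(\sqrt a),\qquad R^{-1}\kappa=S\xi+O(\sqrt a).\tag{14}$$

Each clock takes finitely many values, one for each admissible pattern of the digits $\xi[n-l]$ in its sum. The first $K+1$ digits determine $p[n]$ and $e[n]$. For small $a$, the weight of any digit exceeds twice the total weight of all the later digits.

It follows that different patterns give values of $\kappa$ at least $a^{-1/2}/2$ apart. The same holds for $\hat\kappa$ when the patterns differ among their first $K+1$ digits. Otherwise they have the same $e$ and first differ at some $l\le K+e$. Their values of $\hat\kappa$ are then at least $a^{e-1/2}/2$ apart.

Let $C$ exceed by $1$ a bound on all the signals in the frame network for inputs in $[0,1]$. For each pattern and all $|z|\le C$, prescribe

$$\begin{aligned}
g_2(\kappa+z)&=\kappa+a^e\varphi_{1,p}(z),\\
g_3(\hat\kappa+a^ez)&=\hat\kappa+a^e\varphi_{2,p}(z),\\
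g_4(\kappa+a^ez)&=\kappa+a^e\varphi_{3,p}(z),\\
g_5(\hat\kappa+a^ez)&=\hat\kappa+a^e\varphi_{4,p}(z),\\
g_6(\kappa+a^ez)&=\kappa+\varphi_{5,p}(z).
\end{aligned}\tag{15}$$

The functions $\varphi_{r,p}$ do not depend on $a$. By the separation estimates, for small $a$ the intervals in each line are disjoint, and their images are disjoint and in the same order. Extend the maps to diffeomorphisms.

Now follow the signal, using (13), (14) and the Lipschitz continuity of the $\varphi_{r,p}$ on $[-C,C]$. The input of $g_2$ is $\kappa+u+O(\sqrt a)$.

The inputs of $g_3,g_4,g_5,g_6$ are, respectively, $R\kappa,\ \kappa,\ R\kappa,\ \kappa$, plus $a^e(z+O(\sqrt a))$. In each case $z$ is the input of the corresponding stage of the frame network. At $g_3$ and $g_5$, the difference between $R\kappa$ and $\hat\kappa$ is absorbed in the error by (14). In particular, all these inputs lie in the intervals prescribed in (15).

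The output of $g_6$ is $\kappa+w+O(\sqrt a)$. Applying $R^{-1}$ gives the first formula in (12).

In the product of the derivatives, the factor $a^e$ from $g_2$ cancels the factor $a^{-e}$ from $g_6$. The remaining factors are the $\varphi_{r,p}'$, evaluated within $O(\sqrt a)$ of their arguments in the frame network. This gives the second formula. $\square$

We can now prove Proposition 1. Fix $\varepsilon_0>0$.

*Choice of the predictor.* Choose $L$ such that

$$h(x[0]\mid x[-1],\dots,x[-L])<h(x)+\varepsilon_0.$$

Let $m[n]$ be the index of the input cell of $x[n]$, and let $c[n]=(m[n-L],\dots,m[n-1])$. As $M\to\infty$ through powers of two, convergence of quantized entropies gives

$$H(m[0]\mid c[0])-\log M\longrightarrow h(x[0]\mid x[-1],\dots,x[-L]).$$

Fix $M$ large. Approximate the conditional probabilities of $m[0]$ given $c[0]=c$ by positive rational probabilities, with a common denominator $B$ divisible by $M$. Let $\theta_c$ be the distribution function of the corresponding piecewise constant density. This gives a predictor with

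$$-E\log\theta'_{c[0]}(x[0])<h(x)+2\varepsilon_0,\qquad\theta_c'\le M.\tag{16}$$

*Choice of the frames.* Write $H_2$ for the binary entropy. Choose $\delta,\gamma\in(0,1)$ such that

$$H_2(\delta)+(L+1)\delta\log M-\log(1-\gamma)<\varepsilon_0.\tag{17}$$

The sample $x[0]$ has a density, so there is a threshold $b$ with $P(x[0]\ge b)=\delta$. Put $\xi[n]=\mathbf 1\{x[n]\ge b\}$. By ergodicity, we can choose $K$ with $P(k[0]>K)\le\delta$. Then

$$P(p[0]<L)\le(L+1)\delta.\tag{18}$$

*A first stage with jumps.* On each $I_i$, contract towards the midpoint by the factor $1-\gamma$, and call the resulting map $u(x)$. It takes values in the cores and preserves the intervals $I_i$. Put

$$g_1^*(x)=u(x)+S\,\mathbf 1\{x\ge b\}.$$

This function has slope $1-\gamma$ and finitely many upward jumps. Follow it by the network given by Propositions A and B.

For small $a$, the value $y[0]-S\xi[0]$ lies in a fixed compact interval $\mathcal O'\subset(0,1)$. Since $|\mathcal O'|<1$, there is a smooth positive density $q$ with $q\ge1-\delta$ on $\mathcal O'$ and $q\ge\delta$ on $S+\mathcal O'$. Hence

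$$-E\log q(y[0])\le H_2(\delta).$$

Let $J$ be the product of the six derivatives at time $0$. By Proposition A and (12),

$$J=\begin{cases}(1-\gamma)\,\theta'_{c[0]}(x[0])+O(\sqrt a),&p[0]\ge L,\\(1-\gamma)+O(\sqrt a),&p[0]<L.\end{cases}$$

The finitely many slopes $\theta_c'$ are positive, so (16)–(18) give

$$E\big[-\log q(y[0])-\log J\big]<h(x)+4\varepsilon_0\tag{19}$$

for every sufficiently small $a$. Fix such an $a$, together with $g_2,\dots,g_6$ and $q$.

*Smoothing.* Replace $g_1^*$ by diffeomorphisms $g_1^\tau$ that agree with it on $[0,1)$ outside $\tau$-neighbourhoods of its jumps. Because the jumps are upward, these can be chosen with derivative at least $1-\gamma$ on $[0,1]$, and with values there bounded independently of $\tau$.

Almost surely no sample $x[n]$ is a jump point. Thus $g_1^\tau(x[n])\to g_1^*(x[n])$ for every $n$ as $\tau\to0$, and the derivatives converge as well. Summable filters and continuous nonlinearities preserve bounded pointwise convergence. The integrand in (19) therefore converges almost surely.

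This integrand is bounded above uniformly in $\tau$. Indeed, all the signals stay in fixed compact sets, on which $q$ and the derivatives have positive lower bounds. By the reverse Fatou lemma, (19) holds for the smooth cascade when $\tau$ is small.

Equations (3) and (4) now give $\mathcal D_q(y)<4\varepsilon_0$. Since $\varepsilon_0$ is arbitrary, the proof is complete. $\square$

## Appendix B. Proofs of Propositions 2 and 3

**Proof of Proposition 2.** Truncating $\Theta$ changes it only on an event of small probability. An increasing affine map of the output can be absorbed in $g_6$. We may therefore assume $0\le\Theta\le1$.

Fix a large integer $D$. For $1\le l\le D$, define the following Borel function of the past:

$$T_l=\sup\big(\{t\in[0,1]:\Theta(t,x[-1],\dots)<l/D\}\cup\{0\}\big).$$

Unless $x[0]$ equals one of the $T_l$, the value $\Theta$ is within $1/D$ of $D^{-1}\sum_l\mathbf 1\{x[0]>T_l\}$.

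By (b), $x[0]$ has a conditional density given the past. Choose $\rho>0$ so that, with probability close to one, $x[0]$ is farther than $3\rho$ from $0$, $1$ and every $T_l$.

The quantized pasts generate the whole past. By martingale convergence, for large $L$ and large dyadic $M>1/\rho$, there are functions $\hat T_l(c[0])$ that are all within $\rho$ of the $T_l$ with probability close to one.

Evaluate $D^{-1}\sum_l\mathbf 1\{t>\hat T_l(c)\}$ at the points $t=m/M$, and set the two end values to $0$ and $1$. Perturb the interior values by less than $1/D$ so that the whole list is rational and strictly increasing. Linear interpolation gives a predictor. Outside the two exceptional events, $\theta_{c[0]}$ is within $2/D$ of the value $\Theta$ throughout the input cell of $x[0]$.

Apply the construction of Appendix A to this predictor, with $\delta$, $\varepsilon'$ and $a$ small. If $p[0]\ge L$, then $\xi[0]=0$ and $y[0]$ is close to $\theta_{c[0]}(u(x[0]))$. The point $u(x[0])$ lies in the same input cell as $x[0]$. The remaining event has small probability by (18). Finally, smoothing the first stage changes $y[0]$ arbitrarily little in probability. $\square$

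**Proof of Proposition 3.** For (i), replace the serial filter $R$ in the smooth cascade by $\sum_{l=0}^Ta^lz^{-l}$. This filter is minimum phase, because $\sum_{l\ge1}a^l<1$. It defines an $N$-channel FIR filter with $\det\mathbf W[0]=1$. As $T\to\infty$, all the signals converge uniformly. Hence $\mathcal D_q$ converges, by (3) and (4).

For (ii), let $q_i$ be the density of $y_i[0]$. As a function of $\mathbf x[0]\in\mathbb R^N$,

$$\prod_iq_i(y_i[0])\,\Big|\det\frac{\partial\mathbf y[0]}{\partial\mathbf x[0]}\Big|$$

is a probability density that depends on only $D$ past samples. Its expected negative logarithm is therefore at least $h(\mathbf x[0]\mid\mathbf x[-1],\dots,\mathbf x[-D])$. By (3) and (4), that expectation equals $\mathcal I(\mathbf y)+h(\mathbf x)$. $\square$

## Appendix C. Proofs of Propositions 4 and 5

**Proof of Proposition 4.** Let $P_\pm$ be the two conditional laws in (7). For a unit vector $\mathbf w$, let $F_\pm$ be the distribution functions of $\mathbf w^T\mathbf x$ under these laws.

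Both distributions are symmetric and supported in $[-\sqrt N,\sqrt N]$. Their second moments differ by $4/(45N)$. Writing the second moments as integrals of tail probabilities, we find $t>0$ with

$$F_+(-t)-F_-(-t)=F_-(t)-F_+(t)\ge\beta:=\frac{2}{45N^2}.\tag{20}$$

Thus the two distribution functions cross with margin $\beta$, whatever the direction $\mathbf w$.

Consider a cascade of depth one. The first output of its nonlinear stage has the form

$$v=g(\mathbf w^T\mathbf x[0]+m),$$

where $g$ is increasing, $\mathbf w$ can be taken to be a unit vector, and $m$ is a linear function of the past. Since $\mathbf W_1[0]$ is invertible, $v$ is also a fixed linear form in $\mathbf y[0]$ plus a function of the past.

For a past $\omega$, let $\tau(\omega)$ be the total variation distance between the conditional and unconditional laws of $\mathbf y[0]$. The conditional law of $v$ is then within $\tau(\omega)$ of a translate of one fixed law. Distribution functions of translates never cross. By (20), any two pasts $\omega,\omega'$ with the same $m$ and opposite $\sigma$ satisfy

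$$\tau(\omega)+\tau(\omega')\ge\beta.\tag{21}$$

Condition on all the past coordinates except $(r,r')=(x_1[-1],x_1[-2])$. This pair enters two transition factors, each between $2/3$ and $4/3$. Its conditional Lebesgue density on $[-1,1]^2$ is therefore at least $1/16$.

Write $m=\alpha r+\alpha'r'+\text{const}$. Exchanging $r$ and $r'$ if necessary, assume $|\alpha'|\le|\alpha|$. Translation by $(\alpha'/(4\alpha),-1/4)$, with $0/0=0$, preserves $m$. It carries the rectangle $(1/4,3/4)\times(0,1/4)$, where $\sigma=1$, into the part of the square where $\sigma=-1$.

The rectangle has area $1/8$, so integrating (21) gives $E\tau\ge\beta/128$. By (2), Pinsker's inequality and Jensen's inequality,

$$\mathcal I(\mathbf y)\ge I(\mathbf y[0];\text{past})\ge2(E\tau)^2\ge2(\beta/128)^2.\qquad\square$$

**Proof of Proposition 5.** In a cascade of depth $d$, let $\mathbf m_r\in\mathbb R^N$ be the contribution of the strictly past inputs of $\mathbf W_r$ to its output at time $0$. Put $\mathbf m=(\mathbf m_0,\dots,\mathbf m_{d-1})\in\mathbb R^{Nd}$. Then

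$$\mathbf y[0]=\Phi_{\mathbf m}(\mathbf x[0])+\mathbf m_d,$$

where $\Phi_{\mathbf m}$ is a homeomorphism of $\mathbb R^N$ that depends continuously on $\mathbf m$. All the $\mathbf m_r$ are continuous functions of the past in the product topology, because the signals are bounded and the filters are summable.

Suppose that $\mathbf y$ is white, and let $\nu$ be the law of $\mathbf y[0]$. For almost every past, $\Phi_{\mathbf m}+\mathbf m_d$ carries the conditional law (8) to $\nu$. The law of the past has full support, since (8) is bounded below. By continuity, the assertion holds for every past.

Taking supports gives

$$\Phi_{\mathbf m}([0,1]^N)+\mathbf m_d=\operatorname{supp}\nu.$$

A nonempty compact set is not invariant under a nonzero translation, so $\mathbf m$ determines $\mathbf m_d$. Consequently $\mathbf m$ determines the conditional law (8). The Fourier coefficients of that law determine $\mathbf x[-l]$ for every $1\le l\le L$.

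Fix a finite $L'\le L$, and fix all the samples older than $\mathbf x[-L']$. The map

$$(\mathbf x[-1],\dots,\mathbf x[-L'])\longmapsto\mathbf m$$

is then a continuous injection of $[0,1]^{NL'}$ into $\mathbb R^{Nd}$. By Brouwer's invariance of domain, such an injection requires $NL'\le Nd$. Hence $d\ge L'$ for every finite $L'\le L$. $\square$
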